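\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.0cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}

\title{The noisy sign problem: a sharp threshold at the edge of the support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the discrete sign problem, a real vector ${\bf F}$ with a compactly supported Fourier transform ${\bf f}$ has to be recovered from $|{\bf F}|$. We ask how large the two end values of ${\bf f}$ must be for this to be possible in the presence of noise. For long Gaussian signals, we show that the answer is governed by a universal constant. First, we prove that if the signal to noise ratio at the ends of the support is below $e^{2\pi}-1$, then asymptotically no estimator is correlated with the signal. This holds however strong the rest of the signal is, and at every oversampling ratio. Next, we construct a multiscale algorithm with running time $O(N\log\log N)$. Whenever this ratio exceeds $e^{2\pi}-1$ by a fixed margin and the noise is small compared to the whole signal, its error is essentially that obtained with known signs. The algorithm works at every oversampling ratio larger than one, and at noise levels that do not depend on $N$. In particular, the constant $e^{2\pi}-1$ is sharp, both statistically and computationally.
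\end{abstract}

\section{Introduction}

Phase retrieval is the problem of reconstructing a signal from the magnitude of its Fourier transform. In one dimension a support constraint usually leaves many solutions. Leshem, Raz, Jaffe and Nadler \cite{LRJN} singled out a case where it does not. In their {\em sign problem}, the unknown ${\bf F}\in\mathbb{R}^N$ is real, and its transform ${\bf f}$ is supported on $[-\tau/2,\tau/2]$. They proved that $|{\bf F}|$ determines $\pm{\bf F}$ when $N>2\tau$, in analogy with a theorem of Thakur \cite{Thakur} on bandlimited functions. They also gave an algorithm that tolerates noise in simulations.

Much less is known rigorously about noisy measurements. In the worst case, the stability of sign retrieval for bandlimited functions deteriorates exponentially with the dimension \cite{CCD}, see also \cite{AG}. In spaces with a compactly supported generator, stable recovery is possible by solving local problems and joining their solutions \cite{CCSW}. This requires a uniform lower bound on the local size of the signal, which a long random signal does not satisfy. Sharp statistical thresholds are known for random measurement matrices \cite{BKMMZ,MLKZ}. For Fourier measurements of binary signals, Elser and Eisebitt \cite{EE} studied a noise transition by capacity arguments and simulations. Finally, it has long been observed that objects with sharp edges are easier to reconstruct than tapered ones \cite{Fienup,PFC}, and a geometric explanation is developed in \cite{BEGM}. We are not aware of a previous result that identifies how sharp an edge has to be.

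The sign problem suggests a precise form of this question. The uniqueness proof in \cite{LRJN} factors a polynomial whose extreme coefficients are $f(\pm\tau/2)$. The noisy simulations there become worse when $\tau$ is overestimated, that is, when these coefficients vanish. We thus ask: {\em how large must $f(\pm\tau/2)$ be, relative to the noise, for the signs to be recoverable?}

In this paper we answer this question for Gaussian signals, in the limit $N\to\infty$ with fixed oversampling ratio and noise level. The model is defined in Section \ref{S:setup}. Let $r-1$ be the signal to noise ratio at the ends of the support. First, in Section \ref{S:lower}, Theorem \ref{T:lower}, we prove that for $r<e^{2\pi}$ no estimator improves on the estimate $\hat{\bf F}=0$. Next, in Section \ref{S:alg} we develop a near-linear time algorithm. By Theorem \ref{T:upper}, it succeeds for $r\ge r_0>e^{2\pi}$ once the noise is below a level independent of $N$. This includes the range $\tau<N<2\tau$, where uniqueness fails for some signals even without noise. In Section \ref{S:crit} we combine the two results. For signals with a low edge, the relative error passes from nearly zero to one when the end values drop below $\sqrt{e^{2\pi}-1}\approx23.1$ times the noise, or $27.3$ dB. Section \ref{S:disc} contains a discussion.

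Our results are analogous to classical ones on the Ising chain with inverse square interactions. There, Thouless \cite{Thouless} compared the logarithmic energy of a domain wall with its entropy, and Fr\"ohlich and Spencer \cite{FS} proved long range order. The critical strength of the interaction tail was identified in \cite{ACCN,IN}. In the sign problem the couplings are random, dependent and of both signs, so these theorems do not apply. We do borrow several ideas. Our truncated second moment argument follows the one used for multiplicative chaos in \cite{Ber}. The passage from one scale to the next is in the spirit of \cite{DGT} and of the synchronization algorithm in \cite{AMMSS}. To reach the exact constant we propagate reliabilities along with decisions, as in min-sum decoding \cite{Wiberg}, and track a Bhattacharyya-type parameter, as for polar codes \cite{Arikan}.

\section{Problem Setup}\label{S:setup}

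\textit{Notation.} We write $\ii=\sqrt{-1}$ and $\omega_k=2\pi k/N$. Vectors of length $N$ are extended periodically, and products of vectors are entry-wise. For a matrix $K$, the submatrix with rows $A$ and columns $B$ is $K_{AB}$, and $K_A=K_{AA}$. The Euclidean or operator norm is $\|\cdot\|$, and $\|X\|_q=(\E|X|^q)^{1/q}$ for a random variable $X$.

\textit{Signals.} Fix $0<\Omega<\pi$. A {\em profile} is an even function $p\ge0$ on $[-\pi,\pi]$ that is Lipschitz on $[-\Omega,\Omega]$ and vanishes elsewhere. Let $f(0)$ be real Gaussian and $f(k)$, $0<k\le N/2$, be circular complex Gaussian, all centered and independent, and set
\[
\E|f(k)|^2=\frac{p(\omega_k)}{N},\qquad f(-k)=\overline{f(k)},\qquad F_j=\sum_k f(k)e^{-\ii\omega_jk}.
\]
Then ${\bf F}$ is real, $\tau=2\lfloor\Omega N/2\pi\rfloor$, and the oversampling ratio $N/\tau$ tends to $\pi/\Omega$.

\textit{Measurements.} Up to normalization, we use the background noise model of \cite{LRJN},
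\[
R_j=|F_j+\sigma(\eta_j+\ii\zeta_j)|,
\]
where $\eta_j,\zeta_j$ are independent $\mathcal N(0,1)$ variables and $\sigma>0$. All results also hold for real noise, $\zeta=0$, with the same proofs. Let $Y_j=F_j+\sigma\eta_j$ and $s_j=\mathrm{sign}(Y_j)$. The covariance $\Sigma$ of ${\bf Y}$ is circulant with eigenvalues $g(\omega_k)$, where $g=p+\sigma^2$. We put $K=\Sigma^{-1}$.

\textit{Reconstruction error.} An estimator $\hat{\bf F}$ is a function of ${\bf R}$, and may depend on $p$ and $\sigma$. Its error is
\[
\mathrm{MSE}=\frac1N\,\E\min_\pm\|\hat{\bf F}\pm{\bf F}\|^2 .
\]
The error of $\hat{\bf F}=0$ tends to $\mathrm{MSE}_0=\frac1{2\pi}\int p$.

\textit{Edge contrast.} At $\pm\Omega$ the function $g$ jumps by the factor
\[
r=1+\frac{p(\Omega)}{\sigma^2},\qquad\text{and we define}\qquad\psi(r)=\Big(\frac{\log r}{2\pi}\Big)^2 .
\]
Thus $r-1$ is the limiting ratio of $\E|f(\tau/2)|^2$ to the variance $\sigma^2/N$ of a Fourier coefficient of $\sigma\eta$. Note that $\psi(r)=1$ precisely when $r=e^{2\pi}$.

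\section{Impossibility of recovery}\label{S:lower}

In this section $p$ and $\sigma$ are fixed, constants may depend on both, and $\psi=\psi(r)$. The proofs of all lemmas and theorems are given in the appendix.

\begin{theorem}\label{T:lower}
If $r<e^{2\pi}$, then every sequence of unit vectors ${\bf u}={\bf u}({\bf R})$ satisfies $\E\langle{\bf u},{\bf F}\rangle^2=o(N)$. Consequently, every estimator has $\liminf_{N\to\infty}\mathrm{MSE}\ge\mathrm{MSE}_0$.
\end{theorem}

The constant comes from the following form of the Fisher--Hartwig asymptotics. Let $\mathcal T_n(u)$ be the $n\times n$ Toeplitz matrix with symbol $u$.

\begin{lemma}\label{L:FH}
Let $u$ be a function on the circle with $\inf u>0$, which is Lipschitz between finitely many jumps with ratios $r_1,r_2,\ldots$. Then
\[
\log\det\mathcal T_n(u)=\frac n{2\pi}\int\log u+\sum_i\psi(r_i)\log n+O(1).
\]
\end{lemma}

Let $\varphi$ be the density of ${\bf Y}$, and let $D_S$ reverse the signs of the entries in a set $S$. The vectors ${\bf Y}$ and $D_S{\bf Y}$ give the same measurements. The overlap of their laws is measured by
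\[
\beta_S=\int\sqrt{\varphi({\bf y})\varphi(D_S{\bf y})}\,d{\bf y}.
\]

\begin{lemma}\label{L:aff}
For every $S$ we have $\beta_S=(\det\Sigma_S\det K_S)^{-1/2}$. For an interval $S$ of length $L$, $\lim_{N\to\infty}\beta_S$ lies between two constant multiples of $L^{-2\psi}$.
\end{lemma}

Each endpoint of a reversed interval thus costs a factor $L^{-\psi}$, while it has about $L$ possible positions. This suggests that for $\psi<1$ some long interval can be reversed unnoticed. To make this rigorous, let
\begin{equation}\label{E:W}
\rho_S=\frac1{\beta_S}\sqrt{\frac{\varphi(D_S{\bf Y})}{\varphi({\bf Y})}},\qquad
W=\frac1{L^2}\sum_{0\le x<L}\ \sum_{2L\le y<3L}\rho_{[x,y)} .
\end{equation}
Under the probability measure $\rho_S\,d\PP$ the law of ${\bf Y}$ is invariant under $D_S$. The next lemma shows that the mixture of these measures has a uniformly integrable density.

\begin{lemma}\label{L:UI}
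Let $\psi<1$. For every $\eps>0$ there is $C_\eps$ such that, for every $L$ and all sufficiently large $N$, we have $W=W'+W''$ with $W',W''\ge0$, $\|W'\|_2\le C_\eps$ and $\E W''\le\eps$.
\end{lemma}

\section{Sign reconstruction above the threshold}\label{S:alg}

Fix $r_0>e^{2\pi}$, a number $P$, and a continuous function $p_0$ on $[-\Omega,\Omega]$ that is positive on $(-\Omega,\Omega)$. We make the following assumptions.
\begin{enumerate}
\item[A1] On $[-\Omega,\Omega]$ the profile is $P$-Lipschitz and satisfies $p_0\le p\le P$.
\item[A2] The edge contrast satisfies $r\ge r_0$.
\end{enumerate}
Since $p_0$ may vanish at $\pm\Omega$, the edge $p(\Omega)$ may be as small as $(r_0-1)\sigma^2$.

\begin{theorem}\label{T:upper}
There is $\sigma_0=\sigma_0(\Omega,p_0,P,r_0)>0$ such that, if $\sigma\le\sigma_0$ and A1 and A2 hold, the output of the algorithm in Table \ref{Tab} satisfies
\[
\limsup_{N\to\infty}\frac1N\E\min_\pm\|\hat{\bf F}\pm{\bf Y}\|^2\le\sigma^{5/2},
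\qquad\text{and hence}\qquad\limsup_{N\to\infty}\mathrm{MSE}\le2\sigma^2 .
\]
For fixed $\sigma$, the algorithm uses $O(N\log\log N)$ arithmetic operations.
\end{theorem}

In this section and the corresponding proofs, constants do not depend on $p$, $\sigma$, $N$ or the level $n$. We take $\sigma$ sufficiently small, and then $N$ sufficiently large. By decreasing $r_0$ we may assume that $\psi_0=\psi(r_0)\in(1,2]$. Set
\[
a=\frac{\psi_0-1}2,\qquad\eps=\frac a{100},\qquad L_0=\lceil\sigma^{-1/\eps^5}\rceil,\qquad L_{n+1}=M_nL_n,
\]
where $M_n$ is the least odd integer not below $L_n^\eps$. At level $n$ we also use
\[
H=\lceil L^{\eps^2}\rceil,\qquad\ell=3HL,\qquad m=\lfloor M/(12H)\rfloor,\qquad\Theta=2\eps\log L,
\]
with $L=L_n$ and $M=M_n$. The last level $n_*$ is the largest $n$ with $L_n\le N^{1-a/4}$.

We describe the algorithm on the periodically extended data. {\em Block} $i$ of level $n$ is $[iL_n,(i+1)L_n)$, and {\em link} $i$ is the boundary between blocks $i-1$ and $i$. At level $n$ the algorithm holds an estimate ${\bf V}^n$ and a reliability $\Lambda_i^n\ge0$ for each link.

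\subsection{Local sign recovery}\label{SS:local}

Let $t=\sigma^{0.9}$ and $w=\lceil C_1\log(1/\sigma)\rceil$, where $C_1=C_1(\Omega)$ is specified in the proof of Lemma \ref{L:local}. Call a site $j$ {\em active} if $R_j>t$. For each $x$, let ${\bf s}^x$ minimize
\[
({\bf z}{\bf R}_\cW)^T\Sigma_\cW^{-1}({\bf z}{\bf R}_\cW)\quad\text{over }{\bf z}\in\{\pm1\}^{\cW},\qquad\cW=[x-4w,x+4w].
\]
We say that $x$ {\em succeeds} if $[x-w,x-1]$ contains an active site and $s^x_js_j$ has the same value at all active $j\in[x-w,x+w]$.

\begin{lemma}\label{L:local}
For every $A>0$, if $\sigma$ is sufficiently small, each $x$ succeeds with probability at least $1-\sigma^A$.
\end{lemma}

We join the local solutions as follows. If $x$ is active and $y$ is the last active site in $[x-w,x-1]$, set $\hat s_x\hat s_{x-1}=s^x_xs^x_y$. If $x$ is inactive or there is no such $y$, set $\hat s_x\hat s_{x-1}=1$. With $\hat s_0=1$, let
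\[
V^0_j=\hat s_jR_j1\{R_j>t\},\qquad\Lambda^0_i=\log L_0 .
\]
A single failure may reverse all subsequent signs. As $\sigma$ is fixed while $N\to\infty$, such errors have to be found and corrected.

\subsection{A test based on the edge of the support}

Let $v=p(\Omega)/(r_0-1)$, so that $v\ge\sigma^2$ by A2. Let $\cL=\{-m-1,\ldots,-2\}$ and $\cR=\{1,\ldots,m\}$. Around link $i$ of level $n$ we extract the content of a sequence ${\bf V}$ near the frequency $\Omega$,
\[
X_k({\bf V})=\frac1{\sqrt{v\ell}}\sum_{j=k\ell}^{(k+1)\ell-1}e^{-\ii\Omega j}\,V_{iL+j},\qquad k\in\cL\cup\cR .
\]
These sums involve only sites at distance between $3HL$ and $ML/2$ from $iL$. For $k,l\in\cL\cup\cR$ define
\begin{equation}\label{E:Gamma}
\Gamma_{kl}=\delta_{kl}+\frac{r_0-1}{2\pi}\int_{-\infty}^0e^{\ii(k-l)u}\Big(\frac{\sin(u/2)}{u/2}\Big)^2du,
\end{equation}
and let $G=\Gamma^{-1}$ and $\Psi({\bf x})=-2\,\mathrm{Re}({\bf x}_\cL^*G_{\cL\cR}{\bf x}_\cR)$. Then $\Psi$ is half the log-likelihood ratio between a circular Gaussian vector of covariance $\Gamma$ and the same vector with its right half reversed in sign. Our test $T_i({\bf V})$ is $\Psi({\bf X}({\bf V}))$, truncated to $[-\Theta,\Theta]$. It is unchanged when ${\bf V}$ is replaced by $-{\bf V}$, and changes sign when only one side is reversed.

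\subsection{The multiscale algorithm}

Table \ref{Tab} shows how the tests are combined with the reliabilities obtained at lower levels.

\begin{table}[h]
\centering
\begin{tabular}{p{0.93\linewidth}}
\hline
{\bf Algorithm} Multiscale sign retrieval\\ \hline\hline
{\bf Input:} ${\bf R}$, $p$, $\sigma$, $r_0$.\\
1: Compute ${\bf V}^0$ and $\Lambda^0$ as in Section \ref{SS:local}.\\
2: For $n=0,\ldots,n_*-1$:\\
\quad a: Set $\tilde\Lambda_i=\Lambda_i^n+T_i({\bf V}^n)$. Link $i$ is an {\em alarm} if $\tilde\Lambda_i<0$.\\
\quad b: Link $i$ is {\em masked} if there is an alarm $j$ with $|j-i|\le2H$ and $(\tilde\Lambda_j,j)<(\tilde\Lambda_i,i)$ in lexicographic order. An unmasked alarm is a {\em cut}.\\
\quad c: Set ${\bf V}^{n+1}=c_i{\bf V}^n$ on block $i$, where $c_0=1$ and the signs $c_i$ change exactly at the cuts.\\
\quad d: Set $\lambda_i=|\tilde\Lambda_i|$ for unmasked links, and $\lambda_i=\Lambda^n_i+\Theta$ for masked links.\\
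\quad e: Set $\Lambda^{n+1}_I=\min\{\lambda_i:|i-IM|\le2M\}$.\\
{\bf Output:} $\hat{\bf F}=(V^{n_*}_j)_{0\le j<N}$.\\ \hline
\end{tabular}
\caption{The multiscale algorithm.}\label{Tab}
\end{table}

For the analysis we give each block an {\em orientation} $o_i^n=\pm1$, which is unknown to the algorithm. At level $0$ it is $\hat s_js_j$, where $j$ is the site of the block with the largest $R_j$. At level $n+1$ it is the majority of $c_io^n_i$ over the $M$ sub-blocks. Let ${\bf Z}^n=o_i^n{\bf V}^n$ on block $i$, and let $Z^{-1}_j=s_jR_j1\{R_j>t\}$. Define
\[
b_i^n=o^n_{i-1}o^n_i,\qquad u_i^n=\exp(-b_i^n\Lambda_i^n),\qquad T_i^*=T_i({\bf Z}^n).
\]
A link with $b_i^n=-1$ is a {\em wall}. We shall prove by induction that
\begin{equation}\label{E:ind}
\E\,u_i^n\le L_n^{-a}\quad\text{for all }i .
\end{equation}
Since $u_i^n\ge1$ at a wall, this bounds the probability of a wall. The induction step starts from a deterministic inequality.

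\begin{lemma}\label{L:merge}
With $u_i=u_i^n$, and all indices in $[(I-3)M,(I+3)M]$,
\[
u^{n+1}_I\le\sum_iu_ie^{-T_i^*}+e^{2\Theta}\sum_{|i-j|>H}u_iu_j .
\]
\end{lemma}

The sequence ${\bf Z}^n$ still differs from ${\bf Y}$ at a positive fraction of the sites. The next lemma shows that these errors are too weak to hide even an edge of height of order $\sigma^2$.

\begin{lemma}\label{L:err}
Let $n\le n_*$ and assume \eqref{E:ind} at all levels below $n$. Then $\PP(Z^n_j\ne Z_j^{-1})\le\sigma^{10}$ for all $j$. Moreover, let $\phi$ be real and supported in an interval of length at most $N/4$, with $\|\phi\|\le1$ and $\max_j|\phi_j|\le\ell^{-1/2}$. Then
\[
\|\langle\phi,{\bf Z}^n-{\bf Y}\rangle\|_q\le\sigma^{5/4}\sqrt q,\qquad q=\log L_n .
\]
\end{lemma}

\begin{lemma}\label{L:test}
Let $n<n_*$ and assume \eqref{E:ind} at all levels below $n$. Then $\E\,e^{-T_i^*}\le L_n^{-\psi_0\eps+4\eps^2}$.
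\end{lemma}

The first sum in Lemma \ref{L:merge} has $O(M)$ terms, and by Lemma \ref{L:test} each gains a factor close to $M^{-\psi_0}$. This is where the condition $r_0>e^{2\pi}$ enters.

\section{The critical noise level}\label{S:crit}

Let $\sigma_c(p)$ be the supremum of the noise levels at which some estimator has $\limsup\mathrm{MSE}<\mathrm{MSE}_0$, with $\sigma_c(p)=0$ if there is none.

\begin{theorem}\label{T:crit}
Every profile satisfies $\sigma_c(p)^2\le p(\Omega)/(e^{2\pi}-1)$. Under A1, $\sigma_c(p)>0$ if and only if $p(\Omega)>0$. Moreover, uniformly over the profiles satisfying A1,
\[
\sigma_c(p)^2=(1+o(1))\,\frac{p(\Omega)}{e^{2\pi}-1}\qquad\text{as }p(\Omega)\to0 .
\]
\end{theorem}

\begin{Remark}
To first order, the critical level depends neither on the interior of the profile nor on $\Omega$. The transition is also abrupt. For small $p(\Omega)$, the error is at most $2\sigma^2$ slightly below the critical level, and is $\mathrm{MSE}_0$ slightly above it.
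\end{Remark}

\begin{Remark}
Section 6.2 of \cite{LRJN} uses $N=5\tau$, $\|{\bf F}\|=1$, and complex noise of variance $\tilde\sigma^2/N$. For a constant profile this corresponds to $r=1+10/\tilde\sigma^2$. As $\tau\to\infty$, every method therefore fails for $\tilde\sigma\ge0.137$, whereas recovery remains possible at all sufficiently small fixed $\tilde\sigma$.
\end{Remark}

\section{Discussion}\label{S:disc}

We have shown that the signs of a long Gaussian signal are held together by the jump of its profile at the edge of the support, and we have determined the smallest jump that can do so.

Several questions remain. For a profile with a high edge, such as a constant one, we prove that $0<\sigma_c<\infty$ but do not determine $\sigma_c$. We also do not treat the case $r=e^{2\pi}$. The level $\sigma_0$ comes from a compactness argument, and our scales were chosen for the proof and are far too large for practical use. It would be interesting to test whether a few rounds of the edge test improve the segmentation method of \cite{LRJN}. Finally, in the two phase retrieval applications of \cite{LRJN} the unknown real vector is the transform of a combination of correlations, which typically taper at the ends of their support. These vectors are not Gaussian, so Theorem \ref{T:lower} does not apply to them, but it raises the question of whether they can be recovered at any fixed noise level.

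\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}
\numberwithin{equation}{subsection}

\subsection{Proofs for Section \ref{S:lower}}

Since $g$ and $1/g$ have bounded variation, summation by parts gives
\begin{equation}\label{E:decay}
|\Sigma_{jk}|,\ |K_{jk}|\le\frac C{1+\mathrm{dist}(j,k)},
\end{equation}
with the distance taken modulo $N$. For $\Sigma$ the constant is uniform under A1 and $\sigma\le1$. On a fixed interval, $\Sigma$ and $K$ converge as $N\to\infty$ to the Toeplitz matrices of $g$ and $1/g$.

\begin{proof}[\bf Proof of Lemma \ref{L:FH}]
Write $u=u_0e^h$, where $\log u_0$ is a real linear combination of sawtooth functions and $h$ is Lipschitz on the whole circle. For $u_0$ the assertion is the Fisher--Hartwig formula with purely imaginary jump parameters, proved in \cite{Basor}, see also \cite[Theorem 1.1]{DIK}. For $u_z=u_0e^{zh}$, $0\le z\le1$,
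\[
\frac d{dz}\log\det\mathcal T_n(u_z)=\mathrm{tr}\big(\mathcal T_n(u_z)^{-1}\mathcal T_n(u_zh)\big).
\]
The matrix $\mathcal T_n(u_zh)-\mathcal T_n(u_z)\mathcal T_n(h)$ is the sum, over $l\notin[0,n)$, of the rank one matrices $(\hat u_z(j-l)\hat h(l-k))_{j,k}$. Let $d$ be the distance from $l$ to $[0,n)$. The two vectors forming this matrix have norms $O(d^{-1/2})$ and $O(d^{-1})$, because $u_z$ has bounded variation and $h'\in L^2$. The sum thus has bounded trace norm. Hence the derivative is $n\hat h(0)+O(1)$, and we integrate in $z$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{L:aff}]
Since $(K+D_SKD_S)/2=K_S\oplus K_{S^c}$, Gaussian integration gives $\beta_S^2=\det K/(\det K_S\det K_{S^c})$. Jacobi's identity $\det K_{S^c}=\det K\det\Sigma_S$ yields the formula. For an interval, apply Lemma \ref{L:FH} to $g$ and $1/g$. Each has two jumps, and the terms linear in $L$ cancel.
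\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{L:UI}]
For disjoint sets let $U(A,B)={\bf Y}_A^TK_{AB}{\bf Y}_B$, so that $\beta_S\rho_S=e^{U(S,S^c)}$. Let $S=[x,y)$ and $S'=[x',y')$ be two intervals in \eqref{E:W}, and put
\[
A=S\cap S',\quad B=S\triangle S',\quad E=(S\cup S')^c,\quad k_1=1+|x-x'|,\quad k_2=1+|y-y'|,
\]
and $\lambda=\log(L^2/k_1k_2)\ge0$. Then
\[
U(S,S^c)+U(S',S'^c)-U(A,E)=U(A,B)+U(B,E)+U(A,E)+2U(S\setminus S',S'\setminus S).
\]
The first three terms on the right cancel the interactions between $A$, $B$ and $E$ in $\varphi$. The last one conjugates $K_B$ by a diagonal sign matrix. Hence
\[
\beta_S\beta_{S'}\,\E\big[\rho_S\rho_{S'}e^{-U(A,E)}\big]
=\Big(\frac{\det K}{\det K_A\det K_B\det K_E}\Big)^{1/2}
=\big(\det K_A\det K_B\det\Sigma_{S\cup S'}\big)^{-1/2}.
\]
The set $B$ consists of two intervals $B_1,B_2$ of lengths $k_1-1,k_2-1<L$, at distance at least $L$. We have $\det K_B=\det K_{B_1}\det K_{B_2}\det(I-Q^TQ)$, where $Q=K_{B_1}^{-1/2}K_{B_1B_2}K_{B_2}^{-1/2}$. The Hilbert--Schmidt norm of $Q$ is bounded, by \eqref{E:decay}, and $\|Q\|\le1-\min g/\max g$. So the last determinant is bounded below. We now apply Lemmas \ref{L:FH} and \ref{L:aff}. The exponential factors cancel since $|A|+|B|=|S\cup S'|$, and for large $N$ we obtain
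\begin{equation}\label{E:second}
\E\big[\rho_S\rho_{S'}e^{-U(A,E)}\big]\le CL^{4\psi}\cdot L^{-2\psi}(k_1k_2)^{-\psi}=Ce^{\psi\lambda}.
\end{equation}

Let $\delta=(1-\psi)/2$, and let $\mathcal G_S$ be the event that $U(A,E)\le C_0+\delta\lambda$ for all $S'$. Under $\rho_S\,d\PP$, the vectors ${\bf Y}_S$ and ${\bf Y}_{S^c}$ are independent centered Gaussians with bounded covariances. Thus the $L^8$ norm of a bilinear form in them is at most $C$ times the Hilbert--Schmidt norm of its matrix. As $A\subset S$ and $E\subset S^c$, Eq.~\eqref{E:decay} gives $\|U(A,E)\|_8\le C\sqrt{1+\lambda}$ under this measure.

Divide the pairs $(x',y')$ into boxes by fixing the signs of $x'-x$ and $y'-y$, and the integers $i,j\ge0$ with $k_1/L\in(2^{-i-1},2^{-i}]$ and $k_2/L\in(2^{-j-1},2^{-j}]$. Moving $x'$ by one adds or removes a row or column of $K_{AE}$ of squared norm at most $C/k_1$, and similarly for $y'$. When a box is rescaled to the unit square, the increment of $U(A,E)$ between points at distance $d$ therefore has $L^8$ norm at most $C\sqrt d$. By Kolmogorov's chaining bound, the maximum of $|U(A,E)|$ over the box has $L^8$ norm at most $C\sqrt{1+i+j}$. Consequently,
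\[
\E\big[\rho_S1_{\mathcal G_S^c}\big]\le C\sum_{i,j\ge0}\frac{(1+i+j)^4}{(C_0+\delta(i+j)\log2)^8}\le\eps
\]
for a suitable $C_0$ independent of $L$. Set $W'=L^{-2}\sum_S\rho_S1_{\mathcal G_S}$. Then $\E(W-W')\le\eps$, and by \eqref{E:second},
\[
\E(W')^2\le Ce^{C_0}L^{-2}\sum_{k_1,k_2\le L}\Big(\frac{L^2}{k_1k_2}\Big)^{\psi+\delta}.
\]
This is bounded in $L$, since $\psi+\delta<1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:lower}]
The second claim follows from the first, since $\|\hat{\bf F}\pm{\bf F}\|^2\ge\|{\bf F}\|^2-\langle{\bf u},{\bf F}\rangle^2$ when ${\bf u}$ is the direction of $\hat{\bf F}$.

Write ${\bf F}=(I-\sigma^2K){\bf Y}+{\bf F}'$. Here $I-\sigma^2K$ is a contraction, and ${\bf F}'$ is independent of $({\bf Y},\zeta)$, with covariance at most $\sigma^2I$. Let ${\bf Y}'$ be a conditionally independent copy of ${\bf Y}$ given $|{\bf Y}|$. Since ${\bf u}$ is a function of $(|{\bf Y}|,\zeta)$,
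\[
\E\langle{\bf u},{\bf F}\rangle^2\le\sigma^2+\E\,\big\|\E[{\bf Y}{\bf Y}^T\mid|{\bf Y}|]\big\|_{HS}\le\sigma^2+\|\langle{\bf Y},{\bf Y}'\rangle\|_2 .
\]
The sequence $q_j=Y_jY_j'$ is stationary and has bounded moments. Let $m_x=L^{-1}\sum_{x\le j<x+L}q_j$, and let $\chi$ denote truncation to $[-1,1]$. By convexity, $\|\langle{\bf Y},{\bf Y}'\rangle\|_2\le N\|m_0\|_2$, and $\|m_0\|_4$ is bounded. It thus suffices to show that every sequence of values of $N$ has a subsequence along which
\begin{equation}\label{E:goal}
\lim_{L\to\infty}\limsup_N\E\chi(m_0)^2=0.
\end{equation}
Choose the subsequence so that $\E q_0q_j$ converges for each $j$. By Herglotz's theorem, the limits are the Fourier coefficients of a finite measure $\mu$. For all $x,y$,
\[
\lim_N\E(m_x-m_y)^2\le\delta_L^2:=4\int_{\theta\ne0}\Big|\frac1L\sum_{j=0}^{L-1}e^{\ii j\theta}\Big|^2d\mu(\theta),
\]
and $\delta_L\to0$ by dominated convergence.

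Let $W_i$ be the variable $W$ with all intervals translated by $i$. Each of these intervals $S$ contains $[i+L,i+2L)$ and is disjoint from $[i-L,i)$. Under $\rho_S\,d\PP$, the pairs $({\bf Y},{\bf Y}')$ and $(D_S{\bf Y},{\bf Y}')$ have the same law. Hence $\E[W_i\chi(m_{i+L})\chi(m_{i-L})]=0$. By Lemma \ref{L:UI} and the Cauchy--Schwarz inequality, for every $i$,
\begin{equation}\label{E:Wi}
\limsup_N\E[W_i\chi(m_0)^2]\le2\eps+2C_\eps\delta_L .
\end{equation}
Finally, $\E\rho_S\rho_{S'}=\beta_{S\triangle S'}/(\beta_S\beta_{S'})$. For fixed $L$ this is bounded. By Lemma \ref{L:aff} and \eqref{E:decay}, it tends to $1$ as the distance between $S$ and $S'$ grows. Thus $n^{-1}\sum_{i<n}W_i\to1$ in $L^2$, as $N\to\infty$ and then $n\to\infty$. Averaging \eqref{E:Wi} over $i$ gives $\limsup_N\E\chi(m_0)^2\le2\eps+2C_\eps\delta_L$. Letting $L\to\infty$ and then $\eps\to0$ proves \eqref{E:goal}.
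\end{proof}

\subsection{Proofs for Sections \ref{S:alg} and \ref{S:crit}}

\begin{proof}[\bf Proof of Lemma \ref{L:local}]
Take $x=0$. Fix a small $\gamma=\gamma(\Omega)>0$. Let $\Pi_I,\Pi_J$ be the projections of $\ell^2(\Z)$ onto the frequencies $I=\{|\theta|<\Omega-\gamma\}$ and $J=\{\Omega+2\gamma<|\theta|\le\pi\}$. Define a real even filter $h$, supported in $[-w,w]$, by
\[
\hat h(\theta)=\PP\big(\mathrm{Binomial}(w,\sin^2(\theta/2))>w\sin^2(\Omega/2+\gamma)\big).
\]
By Hoeffding's inequality we can choose $C_1$ so that $\hat h\le\sigma$ for $|\theta|\le\Omega+\gamma$. Also $\|h\|\le1$, and $h\to\Pi_J\delta_0$ in $\ell^2$ as $\sigma\to0$. In particular $h_0\ge c>0$.

Let $\|{\bf y}\|_*^2={\bf y}_\cW^T\Sigma_\cW^{-1}{\bf y}_\cW$, which is at most $\|{\bf y}_\cW\|^2/\sigma^2$. Both $\|{\bf Y}\|_*^2$ and $\|\zeta_\cW\|^2$ are $\chi^2_{8w+1}$ variables. So $\|{\bf Y}\|_*,\|\zeta_\cW\|\le w/3$ outside an event of probability $e^{-cw^2}$, which we discard. Let $\xi^*={\bf s}^0{\bf s}$. Since $|R_j-|Y_j||\le\sigma|\zeta_j|$, the minimality of ${\bf s}^0$ gives $\|\xi^*{\bf Y}\|_*\le\|{\bf Y}\|_*+2\|\zeta_\cW\|\le w$. Hence every real $\phi$ supported in $\cW$ satisfies
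\begin{equation}\label{E:check}
|\langle\phi,{\bf Y}\rangle|,\ |\langle\phi,\xi^*{\bf Y}\rangle|\le w(\phi^T\Sigma\phi)^{1/2}\le Cw\Big(\sigma\|\phi\|+\max_{|\theta|\le\Omega}|\hat\phi(\theta)|\Big).
\end{equation}

{\em Step 1: a rank bound.} Suppose that $\xi\in\{\pm1\}^\Z$ takes each value at least $k$ times. Viewing $\xi$ as a multiplication operator, we claim that $\Pi_J\xi\Pi_I$ has rank at least $k$. We may assume that the rank is finite.

First, $\xi$ has finitely many sign changes. Otherwise a sequence of its translates, with shifts tending to infinity, converges pointwise to some $\xi'$ with $\xi_0'\ne\xi_1'$. Since $\Pi_J\xi\Pi_I$ is compact and translates of an $\ell^2$ vector tend weakly to zero, $\Pi_J\xi'\Pi_I=0$. Testing on functions with smooth transforms shows that the distribution $\hat\xi'$ vanishes on $J-I$, so it is supported in $[-3\gamma,3\gamma]$. Let $\varrho$ be a fixed Schwartz function whose transform is $1$ on $[-4,4]$ and $0$ outside $[-5,5]$. Then $\xi'$ equals its convolution with $(\gamma\varrho(\gamma j))_j$. Thus $|\xi'_1-\xi'_0|\le\gamma\int|\varrho'|<2$ for small $\gamma$, a contradiction.

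So we may suppose that $\xi=1$ on a half-line. Let $S=\{\xi=-1\}$. If $y=\Pi_Iy$ and $\Pi_J\xi y=0$, then $y1_S=(y-\xi y)/2$ is supported in a half-line and its transform vanishes on $J$. By the F.~and M.~Riesz theorem, $y=0$ on $S$. Evaluations at distinct integers are linearly independent on the range of $\Pi_I$. The kernel thus has codimension at least $k$ in this range, which proves the claim.

{\em Step 2: one of the two signs in $\xi^*$ is rare.} Fix integers $k$ and $D>2k$. The sequences $\xi$ that take each value at least $k$ times in $[0,D)$ form a compact set, and $\Pi_I\xi\Pi_J\delta_x$ depends continuously on $\xi$. By Step 1 and compactness, there are $D',c>0$ with the following property. For each such $\xi$ there are $x_1,\ldots,x_k\in[-D',D']$ for which the Gram matrix of the vectors $\Pi_I\xi\Pi_J\delta_{x_i}$ is at least $cI$. Recall that $h\to\Pi_J\delta_0$ and that $p\ge\inf_Ip_0>0$ on $I$. Hence the Gaussian vector $(\langle h_{\cdot-x_i},\xi{\bf Y}\rangle)_{i\le k}$ has covariance at least $c'I$, with $c'=c'(k,D)>0$.

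It follows that a fixed pattern $\xi\in\{\pm1\}^\cW$, which takes each value at least $k$ times in some interval of length $D$ inside $[-2w,2w]$, satisfies \eqref{E:check} with probability at most $C_{k,D}(w\sigma)^k$. There are $2^{8w+1}$ patterns. Choose $k$ large, depending only on $A$ and $C_1$. Then for each fixed $D$ and small $\sigma$, the pattern $\xi^*$ is of this kind with probability at most $\sigma^{A+1}$. We discard this event too. Now in every interval of length $D$ in $[-2w,2w]$, one sign occurs fewer than $k$ times. Since $D>2k$, this sign does not change when the interval is moved by one. Replacing ${\bf s}^0$ by $-{\bf s}^0$ if necessary, we may assume that it is $-1$.

{\em Step 3: the rare sign occurs only at inactive sites.} Let $|x|\le w$ and $\xi^*_x=-1$. Let $S$ be the set of $y\ne x$ with $|y-x|\le w$ and $\xi_y^*=-1$. Then $d=|S|\le\delta w$, where $\delta=3k/D$. Consider
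\[
Q_j=\prod_{y\in S}\frac{\sin(\pi(y-j)/2w)}{\sin(\pi(y-x)/2w)} .
\]
This is a combination of exponentials with frequencies at most $\pi\delta/2$ in modulus. The sum of the moduli of its coefficients is at most
\[
\prod_{y\in S}\frac w{|y-x|}\le\frac{(2w)^d}{d!}\le(2e/\delta)^{\delta w}.
\]
Choose $D$ so large that $\pi\delta/2\le\gamma$ and the last bound is at most $\sigma^{-0.05}$. For $\phi_j=h_{j-x}Q_j$, the right hand side of \eqref{E:check} is then at most $Cw\sigma^{0.95}$. On the other hand, $\langle\phi,{\bf Y}-\xi^*{\bf Y}\rangle=2h_0Y_x$. Thus $R_x\le|Y_x|+\sigma w\le Cw\sigma^{0.95}<t$, so $x$ is inactive.

Finally, by A1 the vector $(Y_{-k},\ldots,Y_{-1})$ has a density bounded by some $C_k$. These sites are therefore all inactive with probability at most $C_k(2t)^k\le\sigma^{A+1}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{L:merge}]
Take $I=0$, and write $u'=u_0^{n+1}$, $\Lambda_i=\Lambda_i^n$ and $T_i=T_i({\bf V}^n)$. We consider only links in $[-3M,3M]$. Let $b=1$ if the number of walls is even, and $b=-1$ otherwise. If $|i|\le5M/2$ and all walls lie within $2H$ of $i$, then the orientation is constant on each of the two sides used by the test. For such $i$ we have $T_i=bT_i^*$, and therefore
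\begin{equation}\label{E:two}
e^{-\tilde\Lambda_i}\le u_ie^{-T_i^*}\ \text{ if }b=1,\qquad
e^{\tilde\Lambda_i}=u_ie^{-T_i^*}\ \text{ if }b=-1\text{ and }i\text{ is a wall}.
\end{equation}
Note also that always $u_i\ge e^{-\Lambda_i}$, that $u_i\ge1$ at a wall, and that $u_i\ge e^{-\Theta}$ at an alarm.

{\em Case 1: $b_0^{n+1}=1$.} Here $u'=e^{-\lambda_i}\le1$ for some $|i|\le2M$. If $i$ is masked, then $u'\le u_ie^{-\Theta}\le u_ie^{-T_i^*}$. So let $i$ be unmasked, and thus $u'=e^{-|\tilde\Lambda_i|}$. If some wall $j$ has $|j-i|>H$, then $u'\le e^\Theta u_iu_j$. Otherwise \eqref{E:two} applies to $i$ and to every wall, which settles the case $b=1$. For $b=-1$, let $j$ be a wall. If $j$ is not an alarm, then $u'\le1\le e^{\tilde\Lambda_j}$. If it is, then $\tilde\Lambda_i\le\tilde\Lambda_j$ because $i$ is unmasked, and again $u'\le e^{\tilde\Lambda_j}$. We conclude by \eqref{E:two}.

{\em Case 2: $b_0^{n+1}=-1$.} Here $u'\le e^{\lambda_i}$ for all $|i|\le2M$, and there is a wall or a cut $j$ with $|j|<M$. At a wall $\lambda_j\le\Lambda_j+\Theta$, and at a cut $\lambda_j\le\Theta-\Lambda_j$. In both cases $u'\le e^\Theta u_j$. If some wall or alarm $i$ has $|i-j|>H$, it follows that $u'\le e^{2\Theta}u_iu_j$.

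Otherwise all walls and alarms lie within $H$ of $j$. Then there is exactly one cut if there is an alarm, and no cut otherwise. The number of walls plus the number of cuts must be odd. Indeed, if it were even, $c_io_i^n$ would be constant apart from at most $2H<M/2$ blocks, and the two majorities would agree. So either $b=1$ and there is a cut $i$, which gives $u'\le e^{-\tilde\Lambda_i}$, or $b=-1$ and there is no alarm. In the latter case $j$ is an unmasked wall and $u'\le e^{\tilde\Lambda_j}$. Again we conclude by \eqref{E:two}.
\end{proof}

For the remaining proofs we need two facts, which follow from the definitions by induction. First, $b_i^n$, $\Lambda_i^n$ and the restriction of ${\bf Z}^n$ to block $i$ depend only on the variables $(Y_j,\zeta_j)$ with $|j-iL_n|\le3L_n$. Indeed, ${\bf Z}^n$ and $b^n$ determine ${\bf V}^n$ on any range of blocks up to a common sign, and $2M+2H+M/2+4\le3M$. Second, ${\bf Z}^n$ changes sign when ${\bf Y}$ does, so all linear functionals of ${\bf Z}^n$ have mean zero.

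We also use the Gaussian H\"older inequality \cite[Theorem 1(i)]{CDP}. Let $X_1,X_2,\ldots$ be finitely many jointly Gaussian centered vectors, whose joint covariance is at most $\kappa$ times its block diagonal part. Then for all $f_i\ge0$,
\begin{equation}\label{E:CDP}
\E\prod_if_i(X_i)\le\prod_i\|f_i(X_i)\|_\kappa .
\end{equation}
For functions of $({\bf Y},\zeta)$ on disjoint sets of sites we may always take $\kappa=(P+1)/\sigma^2$. For single sites we may take $\kappa=C$, since $\E Y_0^2\ge c$.

\begin{lemma}\label{L:mom}
Let $f_i$ be mean zero functions of $({\bf Y},\zeta)$, of polynomial growth, that depend on disjoint sets of sites. For $q\ge2$,
\begin{align}
\Big\|\sum f_i\Big\|_q&\le C\sigma^{-1}\sqrt q\,\Big(\sum\|f_i\|_q^2\Big)^{1/2},\label{E:K}\\
\Big\|\sum f_i\Big\|_q&\le C\sigma^{-1}\sqrt q\,\Big(\sum\E f_i^2\Big)^{1/2}+C\sigma^{-3/2}q^{3/4}\Big(\sum\|f_i\|_{2q}^4\Big)^{1/4}.\label{E:R}
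\end{align}
\end{lemma}

\begin{proof}
Let $\Phi({\bf F})=\sum\E[f_i\mid{\bf F}]$. Given ${\bf F}$ the $f_i$ are independent. By symmetrization and Khintchine's inequality, $\|\sum f_i-\Phi\|_q\le C\sqrt q\,\|\sum f_i^2\|_{q/2}^{1/2}$. If $f_i$ is the function that depends on site $j$, then $\partial_j\Phi=\sigma^{-1}\E[f_i\eta_j\mid{\bf F}]$. By Bessel's inequality, $\|\nabla\Phi\|^2\le\sigma^{-2}\E[\sum f_i^2\mid{\bf F}]$. The Gaussian Poincar\'e inequality in $L^q$ \cite{Pisier} bounds $\|\Phi-\E\Phi\|_q$ by $C\sqrt{Pq}$ times the $L^q$ norm of $\|\nabla\Phi\|$. Altogether,
\[
\Big\|\sum f_i\Big\|_q\le C\sigma^{-1}\sqrt q\,\Big\|\sum f_i^2\Big\|_{q/2}^{1/2}.
\]
The triangle inequality gives \eqref{E:K}. Applying \eqref{E:K} to $\sum(f_i^2-\E f_i^2)$ on the right hand side gives \eqref{E:R}.
\end{proof}

Blocks of one level whose indices agree modulo $7$ depend on disjoint sets of sites. So Lemma \ref{L:mom} applies, with larger constants, to sums over all blocks that meet an interval of length $N/4$.

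\begin{proof}[\bf Proof of Lemma \ref{L:err}]
{\em Step 1: counting errors.} For a block $B$ of level $0$, let $\nu_B$ be the number of sites of $B$ that do not succeed. For a block of level $k\ge1$, let $\nu_B$ be the number of links of level $k-1$ inside $B$ with $u_i^{k-1}\ge L_{k-1}^{-2\eps}$. These include all walls and cuts. In both cases, on $B$ we have ${\bf Z}^k=\theta{\bf Z}^{k-1}$ for a sign sequence $\theta$ with at most $\nu_B$ sign changes, and $\theta\equiv1$ if $\nu_B=0$. Lemma \ref{L:local} with $A=4/\eps^5$, and Markov's inequality applied to \eqref{E:ind}, give
\begin{equation}\label{E:nu}
\E\nu_B\le L_k^{-a/2},\qquad0\le k\le n.
\end{equation}
Summing over $k$ proves the first claim of the lemma.

The indicators that form $\nu_B$ split into at most $8w+1$ classes, within each of which they depend on disjoint sets of sites. By \eqref{E:CDP}, the sum $\nu$ over one class satisfies $\E e^{\nu/\kappa}\le e^{2\E\nu}\le e^2$. Hence $\|\nu_B+1\|_q\le Cw\kappa q\le\sigma^{-3}q$ for all $q\ge1$.

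{\em Step 2: an a priori bound.} Let $\alpha_k(q)$ be the supremum of $\|\langle\phi,{\bf Z}^k\rangle\|_q$ over all real unit vectors $\phi$ supported in an interval of length at most $N/4$. By \eqref{E:K}, $\alpha_{-1}(q)\le C\sigma^{-1}q$. On a block $B$ of level $k$,
\[
|\langle\phi1_B,{\bf Z}^k\rangle|\le2(\nu_B+1)\max_{x\in B}\Big|\sum_{j\in B,\,j\le x}\phi_jZ_j^{k-1}\Big|.
\]
For $q\ge\log L_k$, the maximum has $L^{2q}$ norm at most $2\alpha_{k-1}(2q)\|\phi1_B\|$. The Cauchy--Schwarz inequality and \eqref{E:K} then give $\alpha_k(q)\le\sigma^{-5}q^2\alpha_{k-1}(2q)$. By iteration,
\[
\alpha_k(q)\le(\sigma^{-5}4^{k+1}q^2)^{k+2},\qquad q\ge\log L_k .
\]
Since $\log L_n\ge(1+\eps)^n\eps^{-5}\log(1/\sigma)$, we have $\sigma^{-5(n+2)}\le L_n^{10\eps^4}$ and $n\le C\log\log L_n$. Therefore
\begin{equation}\label{E:alpha}
\alpha_k(2\log L_n)\le L_n^{\eps^3},\qquad-1\le k\le n,
\end{equation}
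and the same holds with $n$ replaced by any smaller level.

{\em Step 3: errors made at levels $0,\ldots,n$.} Let $\phi$ and $q$ be as in the lemma. For a block $B$ of level $k$ put $f_B=\langle\phi1_B,{\bf Z}^k-{\bf Z}^{k-1}\rangle$. By \eqref{E:nu}, and by \eqref{E:alpha} at level $k$,
\[
\E f_B^2\le\PP(\nu_B>0)^{1/2}\|f_B\|_4^2\le L_k^{-a/5}\|\phi1_B\|^2 .
\]
Moreover, $\|\phi1_B\|^2\le L_k/\ell\le L_n^{-\eps^2}$. So by \eqref{E:alpha}, $\sum_B\|f_B\|_{2q}^4\le16L_n^{4\eps^3-\eps^2}\le L_n^{-\eps^2/2}$. We apply \eqref{E:R} and sum over $k$ to get
\[
\|\langle\phi,{\bf Z}^n-{\bf Z}^{-1}\rangle\|_q\le C\sigma^{-1}L_0^{-a/10}\sqrt q+C(n+1)\sigma^{-3/2}q^{3/4}L_n^{-\eps^2/8}\le\sigma^2\sqrt q .
\]

{\em Step 4: pointwise errors.} The difference $d_j=Z^{-1}_j-Y_j$ is a function of $(Y_j,\zeta_j)$, odd in $Y_j$, and
\[
|d_j|\le t\,1\{|Y_j|\le t\}+\min\big(\sigma|\zeta_j|,\ \sigma^2\zeta_j^2/|Y_j|\big).
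\]
Since $Y_j$ has a bounded density, for each fixed $\kappa$ we have
\begin{equation}\label{E:point}
\E\big[d_j^2e^{\kappa|d_j|}\big]\le Ct^3 .
\end{equation}
Thus \eqref{E:CDP} for single sites gives $\E e^{z\langle\phi,{\bf d}\rangle}\le e^{Cz^2t^3}$ for $|z|\le\sqrt\ell$. The values $z=\pm\sqrt{q/t^3}$ are in this range, and yield $\|\langle\phi,{\bf d}\rangle\|_q\le Ct^{3/2}\sqrt q=C\sigma^{1.35}\sqrt q$. Together with Step 3 this proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{L:test}]
{\em Step 1: the matrix $\Gamma$.} Folding the integral in \eqref{E:Gamma} onto $(0,2\pi)$ shows that $\Gamma_{kl}=\frac1{2\pi}\int_0^{2\pi}e^{\ii(k-l)\theta}u(\theta)\,d\theta$, where
\[
u(\theta)=1+(r_0-1)\sum_{j\ge1}\frac{4\sin^2(\theta/2)}{(\theta-2\pi j)^2}.
\]
This function is smooth on $[0,2\pi]$, with $1\le u\le r_0$, $u(0)=1$ and $u(2\pi)=r_0$. So $I\le\Gamma\le r_0I$, and the symbol has a single jump, of ratio $r_0$. Let ${\bf X}^\circ$ be circular Gaussian with covariance $\Gamma$. Gaussian integration, Jacobi's identity and Lemma \ref{L:FH} give
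\begin{equation}\label{E:ideal}
\E e^{-\Psi({\bf X}^\circ)}=\frac{\det G}{\det G_\cL\det G_\cR}=\frac{\det\Gamma}{\det\Gamma_\cL\det\Gamma_\cR}\le\frac{\det\mathcal T_{2m+2}(u)}{\det\mathcal T_m(u)^2}\le Cm^{-\psi_0}.
\end{equation}
In the first inequality we restored the indices $-1$ and $0$, which cannot decrease the determinant since $u\ge1$.

Integration by parts gives $\Gamma_{kl}=(r_0-1)/(2\pi\ii(k-l))+O(|k-l|^{-2})$ for $k\ne l$. After reordering its rows, $\Gamma_{\cL\cR}$ is thus a multiple of the positive semidefinite matrix $(1/(k+l+1))_{k,l=1}^m$, plus a matrix whose $k$-th row has norm $O(k^{-3/2})$. Its trace norm is therefore $O(\log m)$, and so is that of $G_{\cL\cR}=-\Gamma_\cL^{-1}\Gamma_{\cL\cR}G_\cR$.

{\em Step 2: the test applied to ${\bf Y}$.} Let ${\bf X}={\bf X}({\bf Y})$. Then $\E X_k\bar X_l$ is a Riemann sum with $N$ points for
\[
\frac1{2\pi v}\int_{-\pi}^{\pi}g(\Omega+\theta)\,e^{\ii(k-l)\ell\theta}\,\frac{\sin^2(\ell\theta/2)}{\ell\sin^2(\theta/2)}\,d\theta .
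\]
The integrand has total variation $O(m\ell)$, and $g(\Omega+\theta)=\sigma^2+p(\Omega)1\{\theta\le0\}+O(|\theta|)$. In the term containing $p(\Omega)$ we replace $\sin(\theta/2)$ by $\theta/2$ and rescale $\theta$ by $\ell$. This gives
\[
\E X_k\bar X_l=\Gamma_{kl}-\Big(1-\frac{\sigma^2}v\Big)\delta_{kl}+O\Big(\frac{m\ell}{\sigma^2N}+\frac{\log\ell}{\sigma^2\ell}\Big).
\]
The corresponding formula for $\E X_kX_l$ contains two Dirichlet kernels, centered at the distinct points $\pm\Omega$. Hence $\E X_kX_l=O(\sigma^{-2}\ell^{-1}\log\ell)$. Since $m\ell\le N^{1-a/4}$, all these errors are $O(\sigma^{-2}L^{-a/4})$.

Let ${\bf X}'$ be ${\bf X}$ plus independent circular white noise of variance $1-\sigma^2/v\ge0$. Let $\Gamma'$ and $\Gamma^\circ$ be the covariances of ${\bf X}'$ and ${\bf X}^\circ$ as vectors in $\mathbb R^{4m}$, and write $\Psi({\bf x})=\frac12{\bf x}^TQ{\bf x}$. The spectra of $\Gamma^\circ$ and $(\Gamma^\circ)^{-1}+Q$ lie in a fixed compact subset of $(0,\infty)$, since the second matrix represents $2(G_\cL\oplus G_\cR)$. Also, $m\|\Gamma'-\Gamma^\circ\|\le Cm^2\sigma^{-2}L^{-a/4}$, which tends to $0$ with $\sigma$. Hence
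\[
\E e^{-\Psi({\bf X}')}=\big(\det\Gamma'\det(\Gamma'^{-1}+Q)\big)^{-1/2}\le2\,\E e^{-\Psi({\bf X}^\circ)}.
\]
As $\Psi$ is bilinear in the two halves, $\E[\Psi({\bf X}')\mid{\bf X}]=\Psi({\bf X})$. By Jensen's inequality and \eqref{E:ideal},
\begin{equation}\label{E:Ytest}
\E e^{-\Psi({\bf X})}\le Cm^{-\psi_0}.
\end{equation}

{\em Step 3: replacing ${\bf Y}$ by ${\bf Z}^n$.} Let ${\bf E}={\bf X}({\bf Z}^n-{\bf Y})$ and $q=\log L$. For a unit vector ${\bf z}\in\mathbb R^{4m}$ we have $\langle{\bf z},{\bf E}\rangle=v^{-1/2}\langle\phi,{\bf Z}^n-{\bf Y}\rangle$, with $\phi$ as in Lemma \ref{L:err}. So $\|\langle{\bf z},{\bf E}\rangle\|_q\le\sigma^{1/4}\sqrt q$. By Step 2, also $\|\langle{\bf z},{\bf X}\rangle\|_q\le C\sqrt q$.

Let $S=(G_{\cL\cR}G_{\cL\cR}^*)^{1/4}\oplus(G_{\cL\cR}^*G_{\cL\cR})^{1/4}$. By Step 1, $\|S\|\le C$ and $\|S\|_{HS}^2\le Cq$. The singular value decomposition gives
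\[
|\Psi({\bf X}+{\bf E})-\Psi({\bf X})|\le4\|S{\bf X}\|\|S{\bf E}\|+2\|S{\bf E}\|^2 .
\]
Let ${\bf z}$ now be an independent standard Gaussian vector. Conditioning first on ${\bf E}$ and then on ${\bf z}$, we find
\[
c\sqrt q\,\big\|\|S{\bf E}\|\big\|_q\le\|\langle{\bf z},S{\bf E}\rangle\|_q\le\sigma^{1/4}\sqrt q\,\big\|\|S{\bf z}\|\big\|_q\le C\sigma^{1/4}q .
\]
The same holds for ${\bf X}$ without the factor $\sigma^{1/4}$. By Markov's inequality, outside an event of probability $2e^{-q}=2/L$,
\[
|\Psi({\bf X}+{\bf E})-\Psi({\bf X})|\le C\sigma^{1/4}q\le\eps^2\log L .
\]
Taking the truncation into account and using \eqref{E:Ytest},
\[
\E e^{-T_i^*}\le CL^{\eps^2}m^{-\psi_0}+e^{-\Theta}+2e^{\Theta}/L .
\]
Since $m\ge cL^{\eps-\eps^2}$ and $\psi_0\le2$, the lemma follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:upper}]
We prove \eqref{E:ind} for $n\le n_*$. A wall at level $0$ requires an unsuccessful site in one of the two adjacent blocks. By Lemma \ref{L:local} with $A=4/\eps^5$, this has probability at most $L_0^{-2}$. Thus $\E u_i^0\le2/L_0\le L_0^{-a}$.

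Assume \eqref{E:ind} up to level $n<n_*$. At each level $\lambda_i\le\Lambda_i+\Theta$ and $\Theta\le2\log M$, so $\Lambda_i^n\le2\log L$. Hence $u_i$ and $e^{-T_i^*}$ take values in $[L^{-2},L^2]$. In each product $u_ie^{-T_i^*}$ or $u_iu_j$ of Lemma \ref{L:merge}, the first factor depends on $6L+1$ consecutive sites, and the second on sites at distance at least $HL/2$ from them. By \eqref{E:decay}, the covariance between the two sets has norm at most $CH^{-1/2}$. So \eqref{E:CDP} applies with $\kappa=1+\delta$, where $\delta=C\sigma^{-2}H^{-1/2}$. A variable $f$ with values in $[L^{-2},L^2]$ satisfies $\|f\|_{1+\delta}\le L^{4\delta}\E f\le2\E f$. Lemmas \ref{L:merge} and \ref{L:test} therefore give
\[
\E u^{n+1}_I\le CML^{-a-\psi_0\eps+4\eps^2}+CM^2L^{4\eps-2a}\le CL^{-a-2a\eps+4\eps^2}+CL^{6\eps-2a}.
\]
As $\eps=a/100$, both exponents are smaller than $-a-a\eps$. The sum is thus at most $(ML)^{-a}$, which completes the induction.

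At the last level, $L^{1+2\eps}\ge N^{1-a/4}$. The probability of a wall in $[0,N)$ is at most $2NL^{-1-a}$, which tends to zero since $(1+a)(1-a/4)>1+2\eps$. If there is no wall, then $\hat{\bf F}=\pm{\bf Z}^{n_*}$ on $[0,N)$. By \eqref{E:point}, the first claim of Lemma \ref{L:err}, and the Cauchy--Schwarz inequality,
\[
\limsup_N\frac1N\E\min_\pm\|\hat{\bf F}\pm{\bf Y}\|^2\le Ct^3+C\sigma^5\le\sigma^{5/2}.
\]
Since $\E\|{\bf Y}-{\bf F}\|^2=N\sigma^2$, the bound on the MSE follows.

Only $O(N)$ sites of the extended data affect the output. Exhaustive local minimization costs $2^{O(w)}=\sigma^{-O(1)}$ operations per site. At each level we compute the cumulative sums of $e^{-\ii\Omega j}V_j^n$, invert $\Gamma$ once, and then spend $O(M^2)$ operations on each of $O(N/L)$ links. This is $O(N)$ per level, and there are $O(\log\log N)$ levels.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:crit}]
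If $\sigma^2>p(\Omega)/(e^{2\pi}-1)$, then $r<e^{2\pi}$, so the upper bound follows from Theorem \ref{T:lower}. Under A1, fix $r_0>e^{2\pi}$, and decrease $\sigma_0$ so that $2\sigma_0^2<\frac1{2\pi}\int p_0$. Theorem \ref{T:upper} gives
\[
\sigma_c(p)^2\ge\min\Big(\sigma_0^2,\ \frac{p(\Omega)}{r_0-1}\Big).
\]
This is positive when $p(\Omega)>0$, and it equals $p(\Omega)/(r_0-1)$ when $p(\Omega)$ is small enough. Since $r_0>e^{2\pi}$ is arbitrary, the asymptotic formula follows.
\end{proof}

\end{document}
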